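# Eigenvalues of the Transition Matrix Determine the Cost of Dependence in High Dimensional Vector Autoregressive Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study covariance estimation and sparse principal component analysis for stationary Gaussian vector autoregressions, with no condition on the norm of the transition matrix. In dimension $d$, the series length at which the sample covariance matrix becomes accurate in every direction is determined, up to a factor $\log d$, by the eigenvalues of the transition matrix alone. This holds whatever the eigenvectors, the Jordan structure and the noise covariance may be. When the spectral radius is at most $r$, order $d\log(d)/(1-r)$ observations suffice, and in the worst case no estimator can use fewer. For sparse principal component analysis, we show that strongly predictable directions carry an additive cost, and we find the minimax sample complexity for the leading eigenvector up to absolute constants. In particular, under a spectral radius bound alone, sparsity gives no benefit.

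## 1 Introduction

Principal component analysis is routinely applied to multivariate time series without any adjustment for serial dependence. To understand what this dependence costs, consider observations $X_1,\ldots,X_T\in\mathbb R^d$ from the stationary process

$$X_{t+1}=AX_t+Z_{t+1},\qquad Z_{t+1}\sim N_d(0,\Psi).\tag{1.1}$$

The targets are the marginal covariance matrix $\Sigma$ and its leading eigenvectors. The transition matrix $A$ is a nuisance parameter, and $d$ may grow with $T$.

For independent data, a leading eigenvector with $s$ nonzero entries can be estimated with squared error of order $s\log(ed/s)/T$, and this is optimal (Vu and Lei, 2013; Cai et al., 2013). Wang, Han and Liu (2013) analyze the same estimator under (1.1) and obtain an extra factor $1/(1-\|A\|_2)$. However, stationarity only requires the spectral radius $r(A)$ to be below one. The condition $\|A\|_2<1$ is much stronger, and it fails for the companion matrix of every model with lag $p\ge2$.

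Later work uses other measures of dependence. Basu and Michailidis (2015) use the largest eigenvalue of the spectral density, Han and Li (2020) use spectral and nuclear norms of autocovariance matrices, and Fujimori et al. (2021) use mixing coefficients. The relative error of the sample covariance matrix is also central to least squares identification (Jedra and Proutiere, 2020; Zhou and Tu, 2026). Sample size conditions in that literature involve $\sum_h\|A^h\|_2$ or the Jordan decomposition of $A$ (Simchowitz et al., 2018). Such quantities can be exponential in $d$ at a fixed spectral radius, and Naeem and Pajic (2023) describe a curse of dimensionality for large Jordan blocks. These upper bounds leave open which features of $A$ actually matter.

In this paper we answer that question. Let $\mu_1,\ldots,\mu_d$ be the eigenvalues of $A$, and define

$$\kappa(A)=\max_{|\zeta|=1}\sum_{j=1}^d\frac{1-|\mu_j|^2}{|\zeta-\mu_j|^2}.\tag{1.2}$$

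Let $S$ be the sample covariance matrix. We prove that, for every stationary model and all $T\ge\kappa(A)\log(2d)$,

$$c\left\{\frac{\kappa(A)}T\right\}^{1/2}\le\big\|\Sigma^{-1/2}S\Sigma^{-1/2}-I_d\big\|_2\le C\left\{\frac{\kappa(A)\log(2d)}T\right\}^{1/2}$$

with probability at least $4/5$, where $c$ and $C$ are absolute constants. No function of the eigenvalues can close the logarithmic gap.

We then turn to sparse principal component analysis, where $d$ may far exceed $T$. Suppose that $r(A)\le r$, that at most $q$ canonical correlations between $X_t$ and $X_{t+1}$ exceed $1/2$, and that the relative eigengap is at least $\gamma$. For $\gamma$ and $\epsilon$ below an absolute constant, we show that the minimax series length for estimating the leading eigenvector to accuracy $\epsilon$ has order

$$\frac1{\gamma^2}\left\{\frac{s\log(ed/s)}{\epsilon^2}+\frac q{1-r}\left(\frac1{\epsilon^2}+\log(1+q)\right)\right\}.\tag{1.3}$$

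The estimator that ignores the dependence attains this order.

The sum in (1.2) is known from asymptotic variance formulas for scalar transfer functions and spectra (Ninness et al., 1999; Xie and Ljung, 2004). Logarithmic factors are familiar for scalar Toeplitz and impulse response problems (Xiao and Wu, 2012; Tu et al., 2017). To our knowledge, the two-sided bound for arbitrary $(A,\Psi)$ and the sample complexity (1.3) are new.

## 2 Background

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle H,K\rangle=\operatorname{tr}(H^{\mathrm T}K)$. The positive and negative parts of a Hermitian matrix $H$ are $H_+$ and $H_-$. The letters $c,C$ denote positive absolute constants that may change between occurrences. An integral $\int f$ means $(2\pi)^{-1}\int_{-\pi}^{\pi}f(\omega)\,d\omega$, with functions on the unit circle evaluated at $e^{i\omega}$.

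Throughout, the $Z_t$ are independent, $r(A)<1$, and $(X_t)$ is the stationary solution of (1.1). We assume $\Sigma\succ0$, while $\Psi$ may be singular. Put

$$Y_t=\Sigma^{-1/2}X_t,\qquad B=\Sigma^{-1/2}A\Sigma^{1/2}.$$

Then $\mathbb E(Y_{t+h}Y_t^{\mathrm T})=B^h$ for $h\ge0$. The singular values $1\ge\rho_1\ge\cdots\ge\rho_d$ of $B$ are the canonical correlations between $X_t$ and $X_{t+1}$ (Box and Tiao, 1977). We set $\rho_{d+1}=0$.

We normalize spectral densities so that they integrate to the covariance matrix. The spectral density of $(Y_t)$ is

$$F(\omega)=R+R^*-I_d=R(I_d-BB^{\mathrm T})R^*,\qquad R=(I_d-e^{-i\omega}B)^{-1}.\tag{2.1}$$

Let $P(w)=(1-|w|^2)/|1-w|^2=2\operatorname{Re}\{1/(1-w)\}-1$ be the Poisson kernel. Since $B$ is similar to $A$,

$$\operatorname{tr}F(\omega)=\sum_{j=1}^dP(\mu_je^{-i\omega}).\tag{2.2}$$

Thus $\kappa(A)=\max_\omega\operatorname{tr}F(\omega)$. Because $\int F=I_d$ and $P(w)\le2/(1-|w|)$,

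$$d\le\kappa(A)\le\sum_{j=1}^d\frac2{1-|\mu_j|}\le\frac{2d}{1-r(A)}.\tag{2.3}$$

## 3 Sparse Principal Component Analysis for Stationary Time Series

The sample covariance matrix and its relative error are

$$S=\frac1T\sum_{t=1}^TX_tX_t^{\mathrm T},\qquad\Delta=\Sigma^{-1/2}S\Sigma^{-1/2}-I_d.$$

A bound $\|\Delta\|_2\le\epsilon$ means that $(1-\epsilon)\Sigma\preceq S\preceq(1+\epsilon)\Sigma$.

Let $\lambda_1\ge\cdots\ge\lambda_d$ be the eigenvalues of $\Sigma$. For $m<d$, let $U=(u_1,\ldots,u_m)$ contain orthonormal leading eigenvectors. We call $1-\lambda_{m+1}/\lambda_m$ the relative eigengap, and write $\|U\|_0$ for the number of nonzero rows of $U$. We use the estimator of Vu and Lei (2013) and Wang et al. (2013),

$$\widehat U\in\operatorname{argmax}\big\{\langle S,VV^{\mathrm T}\rangle:V\in\mathbb R^{d\times m},\ V^{\mathrm T}V=I_m,\ \|V\|_0\le s\big\}.\tag{3.1}$$

Its loss is $\|\sin(U,\widehat U)\|_F=\|(I_d-\widehat U\widehat U^{\mathrm T})U\|_F$. When $s=d$, (3.1) is ordinary principal component analysis.

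For sparse estimation, only some eigenvalues of $A$ need to be counted. For $0\le\rho<1$, define $\kappa_\rho(A)$ as in (1.2), with the sum restricted to $|\mu_j|>(1+\rho)/2$.

## 4 Theoretical Properties

Our first result bounds the error of $S$ from both sides for each individual model. Proofs are in the appendix.

**Theorem 4.1.** Let $T\ge1$ and $x\ge1$. With probability at least $1-e^{-x}$,

$$\|\Delta\|_2\le C\left[\left\{\frac{\kappa(A)(x+\log d)}T\right\}^{1/2}+\frac{\kappa(A)(x+\log d)}T\right].\tag{4.1}$$

With probability at least $9/10$,

$$\|\Delta\|_2\ge c\min\big[1,\{\kappa(A)/T\}^{1/2}\big].\tag{4.2}$$

The next result applies when $d$ is much larger than $T$.

**Theorem 4.2.** Suppose that $\|U\|_0\le s$ and $\gamma=1-\lambda_{m+1}/\lambda_m>0$. Take any $q\in\{0,\ldots,d\}$ and $\rho<1$ with $\rho_{q+1}\le\rho$. Then $\kappa_\rho(A)\le4q/\{1-r(A)\}$. For $x\ge2$, put

$$k=s\{m+\log(ed/s)\}+x,\qquad\tau=\kappa_\rho(A)+\frac q{1-\rho},\qquad L=x+\log\Big(1+\frac q{1-\rho}\Big).$$

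If $T\ge C\gamma^{-2}\{k/(1-\rho)+\tau L\}$, then with probability at least $1-4e^{-x}$,

$$\|\sin(U,\widehat U)\|_F^2\le\frac{C\lambda_m\lambda_{m+1}}{(\lambda_m-\lambda_{m+1})^2}\cdot\frac1T\left(\frac k{1-\rho}+mx\tau\right).\tag{4.3}$$

The estimator does not use $q$ or $\rho$, so they can be chosen to optimize the bound.

To state the lower bounds, let $\mathcal M(s,q,r,\gamma)$ be the class of $d$-dimensional models (1.1) with

$$\Psi\succ0,\qquad r(A)\le r,\qquad\rho_{q+1}\le1/2,\qquad\|u_1\|_0\le s,\qquad\lambda_2\le(1-\gamma)\lambda_1.$$

The *minimax sample complexity* is the least $T$ for which some estimator has loss at most $\epsilon$ with probability at least $9/10$ under every model in a class.

**Theorem 4.3.** There is an absolute constant $c_0>0$ such that the following hold for all $\gamma,\epsilon\in(0,c_0]$ and $0\le r<1$.

(a) Let $2\le s\le d$ and $0\le q\le d$. For the loss $|\sin\angle(u_1,\widehat u_1)|$, the minimax sample complexity over $\mathcal M(s,q,r,\gamma)$ equals (1.3) up to absolute constants. The estimator (3.1) attains it.

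(b) Let $d\ge17$. For the loss $\|\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}-I_d\|_2$, the minimax sample complexity over all models with $r(A)\le r$ equals $d\log(d)/\{(1-r)\epsilon^2\}$ up to absolute constants. The estimator $S$ attains it. The lower bound holds even if $\Psi=I_d$ is known.

**Remark 4.4.** When $q=d$, the condition on canonical correlations is void. Then (1.3) has order $d(\epsilon^{-2}+\log d)/\{\gamma^2(1-r)\}$ for every $s\ge2$. Hence no estimator achieves the rate of Wang et al. (2013) with $r(A)$ in place of $\|A\|_2$.

The upper bounds extend to the lag $p$ model $X_{t+1}=\sum_{i=1}^pA_iX_{t+1-i}+Z_{t+1}$. Let $\widetilde A$ be its companion matrix, which is the transition matrix of $\widetilde X_t=(X_t^{\mathrm T},\ldots,X_{t-p+1}^{\mathrm T})^{\mathrm T}$.

**Corollary 4.5.** Suppose that $\Psi\succ0$ and $r(\widetilde A)<1$. Then (4.1) holds with $\kappa(A)$ replaced by $\kappa(\widetilde A)\le2pd/\{1-r(\widetilde A)\}$. If at most $q$ canonical correlations between $\widetilde X_t$ and $\widetilde X_{t+p}$ exceed $\rho$, then Theorem 4.2 holds with $A,T,L$ replaced by $\widetilde A^p,T/p,L+\log p$.

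## 5 Implications of the Main Results

**Example 5.1.** Let $A$ be a single Jordan block with eigenvalue $3/4$. Then $\sum_h\|A^h\|_2\ge\|(I_d-A)^{-1}\|_2\ge4^d$, whereas $\kappa(A)=7d$. Order $d\log d$ observations therefore make $S$ accurate in every direction.

**Example 5.2.** Suppose that $\Psi$ has rank one. By (2.1), so does $F(\omega)$, and $\max_\omega\|F(\omega)\|_2=\kappa(A)$. The usual covering argument, even when applied to the whitened process, requires $T$ of order at least $d\max_\omega\|F(\omega)\|_2=d\kappa(A)$. Theorem 4.1 reduces this to $\kappa(A)\log d$.

**Example 5.3.** For $A=rI_d$, we have $\kappa(A)=d(1+r)/(1-r)$. If $A$ is $r$ times the cyclic shift, then $\kappa(A)=d(1+r^d)/(1-r^d)$. The two matrices have the same singular values and spectral radius. Yet at $r=1-1/d$, the matrix $S$ needs at least order $d^2$ observations in the first model and at most order $d\log d$ in the second.

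**Example 5.4.** Every nilpotent $A$ has $\kappa(A)=d$. For $A=0$, order $d/\epsilon^2$ observations suffice. By Theorem 4.3(b), other nilpotent models need order $d\log(d)/\epsilon^2$. The logarithmic gap in Theorem 4.1 thus occurs among matrices with the same eigenvalues.

**Example 5.5.** Suppose that $A$ has rank $q$ and that $r(A)$ is bounded away from one. Theorem 4.2 applies with $\rho=0$. For fixed $m$, the estimator attains the rate for independent data whenever $q\log(1+q)=O\{s\log(ed/s)\}$, however large $\|A\|_2$ is.

## 6 Discussion

The trace of the whitened spectral density depends only on the eigenvalues of $A$, and this trace governs the accuracy of the sample covariance matrix. For sparse estimation, the canonical correlations limit how many eigenvalues must be counted.

Our results assume Gaussian noise and a stationary start. The matching lower bound for principal components concerns $m=1$ and relative eigengaps below a constant, and we do not claim that (4.3) has the optimal dependence on $m$. The models used in that bound have canonical correlations close to one, as Theorem 4.2 suggests they must. Finally, (3.1) is a combinatorial estimator, and we have not addressed its computation.

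# Appendix A

### Proof of Theorem 4.1

For a random matrix $W$, write $|W|_x=(\mathbb E\|W\|_2^x)^{1/x}$. We use a standard decoupling inequality. If $W$ is a centered Gaussian matrix and $W'$ is an independent copy, then for any seminorm and $x\ge1$,

$$\mathbb E\|WW^{\mathrm T}-\mathbb EWW^{\mathrm T}\|^x\le\mathbb E\|WW^{\mathrm T}-W'W'^{\mathrm T}\|^x\le2^x\,\mathbb E\|WW'^{\mathrm T}\|^x.\tag{A.1}$$

The first step is Jensen's inequality. For the second, replace $(W,W')$ by $(W+W',W-W')/\sqrt2$, which has the same law.

The following lemma is a frequency domain counterpart of the covariance bound of Rudelson (1999).

**Lemma A.1.** Let $(V_t)$ be a centered stationary Gaussian process in $\mathbb R^d$ with continuous spectral density $G$. Suppose that $\Gamma=\int G\preceq I_d$, that $\operatorname{tr}\Gamma\le N$ with $N\ge1$, and that $\operatorname{tr}G(\omega)\le\tau_0$ for all $\omega$. For $x\ge1$ and $L_0=x+\log N$,

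$$\Big|\sum_{t=1}^n(V_tV_t^{\mathrm T}-\Gamma)\Big|_x\le C\psi(n),\qquad\psi(n)=\max\{(n\tau_0L_0)^{1/2},\tau_0L_0\}.$$

*Proof.* We may assume $\tau_0>0$. We first bound a tapered sum and then remove the taper.

*Step 1: comparison with independent vectors.* Let $b=\lceil n/16\rceil$, and define the sequence $\varphi=b^{-1}\mathbb 1_{[0,b-1]}*\mathbb 1_{[2-b,n]}$. It equals one on $[1,n]$ and has a monotone ramp of length $b-1<n/16$ on each side. Its support has length $n'\le2n$.

The transform $\widehat\varphi(\omega)=\sum_t\varphi_te^{it\omega}$ is $b^{-1}$ times a product of two Dirichlet kernels, of lengths $b$ and $n+b-1\le n'$. By Cauchy–Schwarz and the continuous and discrete Parseval identities, both

$$\int|\widehat\varphi|\qquad\text{and}\qquad\frac1{n'}\sum_{l=1}^{n'}|\widehat\varphi(\omega+2\pi l/n')|$$

are at most $\{(n+b-1)/b\}^{1/2}\le\sqrt{17}$.

Let $O_{lt}=\{\cos(2\pi lt/n')+\sin(2\pi lt/n')\}/\sqrt{n'}$, for $1\le l\le n'$ and $t$ in the support of $\varphi$. This is the Hartley matrix, which is orthogonal. Put

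$$W_l=\sum_tO_{lt}\varphi_tV_t,\qquad c_l(\omega)=\sum_tO_{lt}\varphi_te^{-it\omega}.$$

Then $\sum_lW_lW_l^{\mathrm T}=\sum_t\varphi_t^2V_tV_t^{\mathrm T}$. The bounds on $\widehat\varphi$ give $\sum_l|c_l|\le6\sqrt{n'}$ and $\int|c_l|\le6/\sqrt{n'}$. For any $a_l\in\mathbb R^d$, Cauchy–Schwarz yields

$$\operatorname{Var}\Big(\sum_la_l^{\mathrm T}W_l\Big)=\int\Big\|G^{1/2}\sum_lc_la_l\Big\|_2^2\le\sum_la_l^{\mathrm T}G_la_l,\qquad G_l=6\sqrt{n'}\int|c_l|G.$$

Each $G_l$ is real because $|c_l|$ is even. Moreover, $\operatorname{tr}G_l\le\tau_1:=36\tau_0$ and $\sum_lG_l\preceq36n'\Gamma$.

Let $g_l,g_l'\sim N_d(0,G_l)$ be mutually independent. The array $(g_l)$ has the law of $(W_l)$ plus an independent centered Gaussian array. By (A.1) and Jensen's inequality,

$$|R_\varphi|_x\le2|Q|_x,\qquad R_\varphi=\sum_t\varphi_t^2(V_tV_t^{\mathrm T}-\Gamma),\qquad Q=\sum_lg_lg_l'^{\mathrm T}.$$

*Step 2: the independent sum.* Let $H_l$ be the symmetric $2d\times2d$ matrix with zero diagonal blocks and upper right block $g_lg_l'^{\mathrm T}$. Its odd moments vanish. The Minkowski and Hölder inequalities give

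$$\mathbb E\|g_l\|_2^{2j}\le(2j-1)!!\,\tau_1^j,\qquad\mathbb E\big(\|g_l\|_2^{2j-2}g_lg_l^{\mathrm T}\big)\preceq(2j-1)!!\,\tau_1^{j-1}G_l.$$

Hence $\mathbb EH_l^{2j}\preceq\frac12(2j)!\,\tau_1^{2j-1}(G_l\oplus G_l)$. For $0<\theta\le1/(2\tau_1)$, it follows that $\log\mathbb Ee^{\theta H_l}\preceq\theta^2\tau_1(G_l\oplus G_l)$.

Lemma 3.4 of Tropp (2012) states that $\mathbb E\operatorname{tr}\exp(\theta\sum H_l)\le\operatorname{tr}\exp(\sum\log\mathbb Ee^{\theta H_l})$. With $\beta=36\theta^2\tau_1n'$, the right side is at most $2\operatorname{tr}e^{\beta\Gamma}\le2d+2Ne^\beta$. The left side is at least $2d-2+2\mathbb E\cosh(\theta\|Q\|_2)$. Cancelling the dimension, as in Minsker (2017), gives

$$\mathbb Ee^{\theta\|Q\|_2}\le4Ne^\beta,\qquad\text{and so}\qquad|Q|_x\le\theta^{-1}\{\beta+\log(4N)+x\}.$$

Taking $\theta=\min[1/(2\tau_1),\{L_0/(n\tau_0)\}^{1/2}]$ proves $|R_\varphi|_x\le C_1\psi(n)$ for an absolute constant $C_1$.

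*Step 3: removing the taper.* Let $a(n)$ be the left side in the lemma. We prove $a(n)\le(2C_1+8)\psi(n)$ by induction on $n$.

Both $\sum_{t=1}^nV_tV_t^{\mathrm T}$ and $n\Gamma$ are positive semidefinite with norm at most $\|R_\varphi\|_2+n'$. Hence $a(n)\le C_1\psi(n)+2n$. This suffices when $n\le16\tau_0L_0$, since then $n\le4\psi(n)$.

For larger $n$, write each ramp of $\varphi^2$ as a combination of indicators of intervals, with nonnegative weights summing to at most one. By stationarity,

$$a(n)\le C_1\psi(n)+2\max_{l<n/16}a(l).$$

Since now $\psi(n/16)=\psi(n)/4$, the induction closes. □

*Proof of Theorem 4.1.* By (2.2), Lemma A.1 applies to $(Y_t)$ with $\tau_0=\kappa(A)$ and $N=d$. Markov's inequality gives (4.1).

For the lower bound, put $\Gamma_h=\mathbb E(Y_{t+h}Y_t^{\mathrm T})$. The Gaussian fourth moment formula gives

$$\mathbb E\Delta^2=\frac1T\sum_{|h|<T}\Big(1-\frac{|h|}T\Big)\big\{\operatorname{tr}(\Gamma_h)\Gamma_h+\Gamma_h^2\big\}.$$

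For $|w|<1$, define

$$P_T(w)=1+2\operatorname{Re}\sum_{h=1}^{T-1}(1-h/T)w^h=\int K_T(\omega)P(we^{i\omega})\ge0,$$

where $K_T$ is the Fejér kernel. Let $v\in\mathbb C^d$ be a unit vector with $Bv=\mu v$. Since $\Gamma_{-h}=\Gamma_h^{\mathrm T}$ and the spectrum of $B$ is closed under conjugation,

$$T\,\mathbb E\|\Delta v\|_2^2=\sum_jP_T(\mu\bar\mu_j)+P_T(\mu^2).\tag{A.2}$$

We choose the eigenvalue $\mu$ in two cases.

If $r(A)>1-1/T$, take $|\mu|=r(A)$. The sum contains the term $P_T(|\mu|^2)\ge e^{-2}T/2$.

Otherwise, every $w=\mu\bar\mu_j$ satisfies $|1-w|\ge1/T$. For $|\omega|\le1/T$ we have $K_T(\omega)\ge cT$ and $|1-we^{i\omega}|\le2|1-w|$. Thus $P_T(w)\ge cP(w)$. Let $\zeta$ attain the maximum in (1.2), and take $\mu$ to be an eigenvalue nearest to $\zeta$. Then

$$|1-\mu\bar\mu_j|\le|1-\zeta\bar\mu_j|+|\zeta-\mu|\le2|\zeta-\mu_j|,\qquad1-|\mu\mu_j|^2\ge1-|\mu_j|^2.$$

Therefore $\sum_jP(\mu\bar\mu_j)\ge\kappa(A)/4$.

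In both cases, (A.2) gives $\mathbb E\|\Delta v\|_2^2\ge c\min\{1,\kappa(A)/T\}$. By Theorem 8 of Carbery and Wright (2001), a nonzero polynomial $f$ of degree at most four in independent Gaussian variables satisfies $\mathbb P(|f|\le\alpha\mathbb E|f|)\le C\alpha^{1/4}$. Applying this to $f=\|\Delta v\|_2^2$ proves (4.2). □

### Proof of Theorem 4.2

The first lemma shows that the large part of the spectral density has small trace, even though $A$ may have full rank.

**Lemma A.2.** Suppose that $\rho_{q+1}\le\rho<1$. Put $\delta=1-\rho$, $M=2/\delta$ and $G=(F-MI_d)_+$. Then

$$\operatorname{tr}G(\omega)\le\kappa_\rho(A)+Cq/\delta,\qquad\int\operatorname{tr}G\le4q/\delta,\qquad\kappa_\rho(A)\le4q/\{1-r(A)\}.$$

*Proof.* Obtain $B_0$ from $B$ by lowering to $\rho$ every singular value above $\rho$. Then $B-B_0$ has rank at most $q$ and norm at most $\delta$. Define $F_0$ from $B_0$ by (2.1), so that $F_0\preceq MI_d$. By the resolvent identity, $F-F_0$ has rank at most $2q$. Since $F\succeq0$, we get $\operatorname{tr}(F-F_0)_-\le2qM$. Thus

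$$\operatorname{tr}G\le\operatorname{tr}(F-F_0)_+\le\operatorname{tr}(F-F_0)+2qM.\tag{A.3}$$

As $\int F=\int F_0$, the second claim follows.

For the first claim we may assume $q\ge1$. The function

$$D(w)=\frac{\det(wI_d-B)}{\det(wI_d-B_0)}=\det\{I_d-(B-B_0)(wI_d-B_0)^{-1}\}$$

is analytic for $|w|>\rho$, and its zeros there are eigenvalues of $B$. Let $\zeta=e^{i\omega}$ and $w_0=(1+\delta/8)\zeta$. On the disc $|w-w_0|\le\delta$ we have $\|(wI_d-B_0)^{-1}\|_2\le8/\delta$, so $|D(w)|\le9^q$. Exchanging $B$ and $B_0$ and using $\|B\|_2\le1$ gives $|1/D(w_0)|\le9^q$.

We use Landau's lemma (Titchmarsh, 1986, §3.9, Lemma α). It states that if $D$ is analytic and $|D/D(w_0)|<e^K$ on $|w-w_0|\le\delta$, with $K>1$, then

$$\Big|\frac{D'(w)}{D(w)}-\sum_\mu\frac1{w-\mu}\Big|\le\frac{CK}\delta\qquad(|w-w_0|\le\delta/4),$$

where $\mu$ runs over the zeros with $|\mu-w_0|\le\delta/2$.

Here we can take $K=5q$. These zeros have modulus at least $1-3\delta/8>(1+\rho)/2$. If $l$ eigenvalues of $B$ have modulus above $(1+\rho)/2$, Weyl's majorization inequality gives

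$$l(\rho+\delta/2)\le\rho_1+\cdots+\rho_l\le l\rho+q\delta.$$

Hence $l\le2q$, which proves the third claim. Finally,

$$\operatorname{tr}(F-F_0)(\omega)=2\operatorname{Re}\frac{\zeta D'(\zeta)}{D(\zeta)}\le\sum_\mu\{P(\mu\bar\zeta)+1\}+\frac{Cq}\delta\le\kappa_\rho(A)+2q+\frac{Cq}\delta.$$

Together with (A.3), this proves the first claim. □

Let $\mathcal J$ consist of all unions of the row support of $U$ with a set of $s$ indices, so that $|\mathcal J|\le(ed/s)^s$. Write $\mathbb R^J$ for the vectors supported on $J$. Let $\mathcal H_J$ be the space of matrices $\Sigma^{1/2}KU^{\mathrm T}$, where $K\in\mathbb R^{d\times m}$ has columns in $\mathbb R^J$. Its dimension is at most $2sm$. Define

$$\eta=\max_{J\in\mathcal J}\sup_{0\ne v\in\Sigma^{1/2}\mathbb R^J}\frac{|v^{\mathrm T}\Delta v|}{\|v\|_2^2},\qquad\xi=\max_{J\in\mathcal J}\sup_{0\ne H\in\mathcal H_J}\frac{\langle\Delta,H\rangle}{\|H\|_F}.$$

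The next lemma is a relative error version of the argument of Vu and Lei (2013).

**Lemma A.3.** If $\eta\le\gamma/4$, then $\|\sin(U,\widehat U)\|_F\le4\xi(1-\gamma)^{1/2}/\gamma$.

*Proof.* Let $\Pi=UU^{\mathrm T}$ and $\widehat\Pi=\widehat U\widehat U^{\mathrm T}$, with complements $\Pi^\perp$ and $\widehat\Pi^\perp$. All four preserve $\mathbb R^J$ for some $J\in\mathcal J$ containing both row supports. Since $U$ is feasible in (3.1), we have $\langle S,\widehat\Pi-\Pi\rangle\ge0$. Equivalently,

$$\langle S,\Pi\widehat\Pi^\perp\Pi\rangle\le\langle S,\Pi^\perp\widehat\Pi\Pi^\perp\rangle+2\langle S,\Pi^\perp\widehat\Pi\Pi\rangle.\tag{A.4}$$

Put $\Lambda=\operatorname{diag}(\lambda_1,\ldots,\lambda_m)$ and $a=\|\widehat\Pi^\perp U\Lambda^{1/2}\|_F$. Then $a^2=\langle\Sigma,\Pi\widehat\Pi^\perp\Pi\rangle\ge\lambda_m\|\sin(U,\widehat U)\|_F^2$.

The matrices $\Pi\widehat\Pi^\perp\Pi$ and $\Pi^\perp\widehat\Pi\Pi^\perp$ are positive semidefinite and supported on $J\times J$. So the left side of (A.4) is at least $(1-\eta)a^2$, and the first term on the right is at most

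$$(1+\eta)\lambda_{m+1}\|\sin(U,\widehat U)\|_F^2\le(1+\eta)(1-\gamma)a^2.$$

Since $\langle\Sigma,\Pi^\perp\widehat\Pi\Pi\rangle=0$, the last term equals $2\langle\Delta,H\rangle$, where

$$H=-\Sigma^{1/2}\Pi^\perp\widehat\Pi^\perp U\Lambda^{1/2}U^{\mathrm T}\in\mathcal H_J,\qquad\|H\|_F\le\lambda_{m+1}^{1/2}a.$$

Hence $(\gamma-2\eta)a^2\le2\xi\lambda_{m+1}^{1/2}a$, which gives the claim. □

*Proof of Theorem 4.2.* Take $M$ and $G$ from Lemma A.2. In law, $Y_t=W_t+V_t$, where $W$ and $V$ are independent real stationary Gaussian processes with spectral densities $F-G\preceq MI_d$ and $G$. Let $S_V$ be the sample covariance matrix of $V$, and put $\Delta_V=S_V-\mathbb ES_V$.

Lemma A.1 applies to $V$ with $\tau_0=C\tau$ and $N=1+4q/(1-\rho)$. By the condition on $T$, we get $|\Delta_V|_x\le\gamma/(8e)$. In particular, $|S_V|_x\le2$.

Let $V'$ be an independent copy of $V$. Given $V'$, the matrix $T^{-1}\sum_tV_tV_t'^{\mathrm T}U$ is centered Gaussian. Parseval's identity gives $\mathbb E\|\sum_ta_tV_t\|_2^2\le\tau_0\sum_ta_t^2$ for scalars $a_t$. The conditional mean squared Frobenius norm of this matrix is therefore at most $m\tau_0\|S_{V'}\|_2/T$. Gaussian moment comparison and (A.1) yield $(\mathbb E\|\Delta_VU\|_F^x)^{1/x}\le C(mx\tau/T)^{1/2}$. Thus, with probability at least $1-2e^{-x}$,

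$$\|\Delta_V\|_2\le\gamma/8,\qquad\|\Delta_VU\|_F\le C(mx\tau/T)^{1/2}.\tag{A.5}$$

Condition on a path of $V$ satisfying (A.5), and fix a symmetric $H$ with $\|H\|_F\le1$. Then

$$T\langle\Delta-\Delta_V,H\rangle=\sum_t(W_t^{\mathrm T}HW_t-\mathbb EW_t^{\mathrm T}HW_t)+2\sum_tW_t^{\mathrm T}HV_t.$$

The covariance matrix $\Upsilon$ of $(W_1,\ldots,W_T)$ has norm at most $M$, and its diagonal blocks are at most $I_d$. The last term is thus Gaussian with variance at most $8MT$. The first sum is a centered Gaussian quadratic form with matrix $Q=\Upsilon^{1/2}(I_T\otimes H)\Upsilon^{1/2}$, where

$$\|Q\|_2\le M,\qquad\|Q\|_F^2\le M\operatorname{tr}\{(I_T\otimes H^2)\Upsilon\}\le MT.$$

By Bernstein's inequality, for $y\le T/M$,

$$\mathbb P\big\{|\langle\Delta-\Delta_V,H\rangle|>C(My/T)^{1/2}\ \big|\ V\big\}\le4e^{-y}.$$

The same bound holds for nonsymmetric $H$, by taking its symmetric part.

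For each $J\in\mathcal J$, take a $1/4$-net of the unit sphere of $\Sigma^{1/2}\mathbb R^J$ and a $1/2$-net of the unit sphere of $\mathcal H_J$. They can be chosen with at most $9^{2s}$ and $5^{2sm}$ points, and passing to them loses at most a factor two in each supremum. Apply a union bound with $y=Ck$. Also, $|\langle\Delta_V,H\rangle|\le\|\Delta_VU\|_F\|H\|_F$ for $H\in\mathcal H_J$. With total probability at least $1-4e^{-x}$, we obtain

$$\eta\le\gamma/8+C(Mk/T)^{1/2}\le\gamma/4,\qquad\xi^2\le C(Mk+mx\tau)/T.$$

Since $(1-\gamma)/\gamma^2=\lambda_m\lambda_{m+1}/(\lambda_m-\lambda_{m+1})^2$, Lemma A.3 proves (4.3). □

### Proof of Theorem 4.3

We use one testing inequality throughout. Suppose that $N\ge2$ laws $\mathbb P_j$ give probability at least $9/10$ to respective disjoint events. For any law $\mathbb P_0$,

$$\max_j\operatorname{KL}(\mathbb P_j\|\mathbb P_0)\ge0.9\log N-0.33\ge0.4\log N.\tag{A.6}$$

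Indeed, one of the events has $\mathbb P_0$-probability at most $1/N$, and we apply the data processing inequality to its indicator.

The first lemma turns a few linear measurements of a process into coordinates that carry an exactly sparse leading eigenvector.

**Lemma A.4.** Consider $N$ stationary lag 1 models in $\mathbb R^D$, $N\le D\le d$, with positive definite noise covariances and marginal covariances $\Gamma_j$. Suppose that, for some $Q\in\mathbb R^{N\times D}$, the matrices $Q\Gamma_jQ^{\mathrm T}$ have linearly independent leading eigenvectors $v_j$ and relative eigengaps greater than $\gamma$. After a common invertible linear map and the addition of $d-D$ independent white noise coordinates, the models have leading eigenvectors $(v_j,0)$ and relative eigengaps greater than $\gamma$. The first $N$ new coordinates are given by $Q$.

*Proof.* Let $\mathcal E$ be the span of the vectors $\Gamma_jQ^{\mathrm T}v_j$. Since $Q$ maps them to nonzero multiples of the $v_j$, the space $\mathcal E$ has dimension $N$ and $Q$ is injective on it. Let the rows of $Q'$ form a basis of $\mathcal E^\perp$. For $a>0$, the matrix $Q_a$ obtained by stacking $Q$ and $aQ'$ is invertible. Because $Q'\Gamma_jQ^{\mathrm T}v_j=0$, the vector $(v_j,0)$ is an eigenvector of $Q_a\Gamma_jQ_a^{\mathrm T}$. Give the added coordinates variance $a^2$. As $a\to0$, the covariance matrix tends to $Q\Gamma_jQ^{\mathrm T}\oplus0$, so any small $a$ works. □

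These operations preserve Kullback–Leibler divergences, as well as the rank and spectral radius of the transition matrix. The next lemma constructs models in which a change of variance is hard to detect. It uses Laguerre filters (Wahlberg, 1991).

**Lemma A.5.** Let $n\ge8$, $N=\lfloor n/4\rfloor$ and $0<\theta\le1/8$. For $\nu>0$, there are stationary lag 1 models $\mathbb P_0^\nu,\ldots,\mathbb P_N^\nu$ in $\mathbb R^{2n+1}$, with spectral radius $r$ and a common positive definite noise covariance, that have the following properties. Their marginal covariances $\Gamma_j^\nu$ are affine in $\nu$, and for a fixed matrix $Q$,

$$Q\Gamma_0^0Q^{\mathrm T}=2I_N,\qquad Q\Gamma_j^0Q^{\mathrm T}=2I_N+\theta e_je_j^{\mathrm T}\quad(1\le j\le N).\tag{A.7}$$

For all small $\nu$, the laws of $T$ observations satisfy

$$\operatorname{KL}(\mathbb P_j^\nu\|\mathbb P_0^\nu)\le C\theta^2\{1+T(1-r)/n\}.\tag{A.8}$$

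*Proof.* *Step 1: spectral perturbations.* For $1\le j\le N$, put $\omega_j=2\pi j/n\le\pi/2$ and

$$f_j(\omega)=\frac2n\Big\{1+2\sum_{h=1}^{n-1}\cos(h\omega_j)\cos(h\omega)+\cos(n\omega)\Big\}=\frac{2\sin(n\omega)\sin\omega}{n(\cos\omega_j-\cos\omega)}.$$

Then $|f_j|\le4$ and $\int f_j^2\le8/n$. For $0\le a<1$, let $p_a(\omega)=(1-a^2)/|e^{i\omega}+a|^2$ be the density of harmonic measure at $-a$. If $|\omega|\le2\pi/3$, then $p_a\le4(1-a^2)/3$. Otherwise, $|f_j|\le4|\sin\omega|/n$ and $p_a\le(1-a^2)/\sin^2\omega$. Hence $\int f_j^2p_a\le C(1-a)/n$.

By the Fejér–Riesz theorem, $1+\theta f_j=|g_j|^2$ on the unit circle, for a real polynomial $g_j$ of degree at most $n$ with $g_j(0)>0$ and no zeros in the closed disc. The Poisson formula gives

$$g_j(-a)\ge1+\log g_j(-a)=1+\tfrac12\int\log(1+\theta f_j)\,p_a.$$

Expanding the square and using $|\theta f_j|\le1/2$, we obtain

$$\int|g_j-1|^2p_a\le\int\{\theta f_j-\log(1+\theta f_j)\}p_a\le\theta^2\int f_j^2p_a\le\frac{C\theta^2(1-a)}n.\tag{A.9}$$

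Set $f_0=0$ and $g_0=1$.

*Step 2: the processes.* Let $\phi(w)=(w-r)/(1-rw)$ and $\ell(w)=(1-r^2)^{1/2}/(1-rw)$, where $w$ represents the lag operator. The map $\phi$ is an automorphism of the disc, with $\phi(0)=-r$ and $|\phi'|=|\ell|^2$. For functions $f$ on the circle, therefore,

$$\int f\circ\phi=\int fp_r,\qquad\int|\ell|^2(f\circ\phi)=\int f.\tag{A.10}$$

For a scalar process $y$, let $\mathcal L(y)_t\in\mathbb R^n$ be the output of the filters $\ell\phi^a$, $0\le a<n$. These filters are orthonormal by (A.10). The coordinates of the output obey

$$\mathcal L_{t,0}=r\mathcal L_{t-1,0}+(1-r^2)^{1/2}y_t,\qquad\mathcal L_{t,a}=r\mathcal L_{t-1,a}+\mathcal L_{t-1,a-1}-r\mathcal L_{t,a-1}.$$

Thus $\mathcal L(y)_t=A_{\mathcal L}\mathcal L(y)_{t-1}+by_t$, where $A_{\mathcal L}$ is lower triangular with diagonal entries $r$.

Let $z,z'$ be independent standard Gaussian white noises, and put $H_t=(z_t,\mathcal L(z)_{t-1})$. Its transfer functions $1,w\ell,\ldots,w\ell\phi^{n-1}$ are orthonormal. They form a basis of the polynomials of degree at most $n$ divided by $(1-rw)^n$. So there is $\beta_j\in\mathbb R^{n+1}$ such that $\beta_j^{\mathrm T}H_t$ has transfer function $g_j\circ\phi$. By (A.9) and (A.10),

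$$\|\beta_j-\beta_0\|_2^2\le C\theta^2(1-r)/n.\tag{A.11}$$

In model $j$, set $y_t=\beta_j^{\mathrm T}H_{t-1}+z_t'$ and $V_t=(H_t,\mathcal L(y)_t)$. This is a lag 1 model whose transition matrix is triangular with diagonal $(0,r,\ldots,r)$. Its noise covariance is $\Psi_0=e_1e_1^{\mathrm T}+\tilde b\tilde b^{\mathrm T}$, where $\tilde b=(0,b)$. Define $\mathbb P_j^\nu$ by keeping the transition matrix and using the noise covariance $\Psi_0+\nu I$. Then $\Gamma_j^\nu$ is affine in $\nu$.

At $\nu=0$, the spectral density of $y$ is $(2+\theta f_j)\circ\phi$. By (A.10), for $j\ge1$,

$$\operatorname{Cov}\{\mathcal L(y)_t\}=2I_n+\theta(c_jc_j^{\mathrm T}+\tilde c_j\tilde c_j^{\mathrm T}).$$

Here $c_j$ and $\tilde c_j$ have entries $(2/n)^{1/2}\cos(a\omega_j)$ and $(2/n)^{1/2}\sin(a\omega_j)$, $0\le a<n$. These $2N$ vectors are orthonormal. For $j=0$ the covariance is $2I_n$. Taking $QV_t=\{c_i^{\mathrm T}\mathcal L(y)_t\}_{i\le N}$ proves (A.7).

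*Step 3: the divergences.* First let $\nu=0$. The part $\mathcal L(z')_t$ of $\mathcal L(y)_t$ is independent of $z$ and has identity covariance. The remaining part has covariance at most $2I_n$. Hence

$$\operatorname{Var}\{a_1^{\mathrm T}H_t+a_2^{\mathrm T}\mathcal L(y)_t\}\ge(\|a_1\|_2-\sqrt2\|a_2\|_2)_+^2+\|a_2\|_2^2.$$

The diagonal blocks of $\Gamma_j^0$ have norm at most three, so $cI\preceq\Gamma_j^0\preceq CI$.

Between models $0$ and $j$, coordinate $a$ of $\mathcal L(y)_t$ changes by a variable with transfer function $w\ell\phi^a(g_j\circ\phi-1)$. Its variance is $\int|g_j-1|^2\le C\theta^2/n$. By Bessel's inequality, the cross-covariance of $\mathcal L(y)_t$ and $H_t$ changes by at most $C\theta$ in Frobenius norm. Thus $\|\Gamma_j^0-\Gamma_0^0\|_F\le C\theta$, and the divergence between the laws of $V_1$ is at most $C\theta^2$. By continuity, this persists for small $\nu>0$.

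Each later observation adds

$$\tfrac12\,\tilde b^{\mathrm T}(\Psi_0+\nu I)^{-1}\tilde b\cdot\operatorname{Var}\{(\beta_j-\beta_0)^{\mathrm T}H_t\}$$

to the divergence. The quadratic form in $\tilde b$ is at most one, and $\operatorname{Cov}(H_t)\to I$ as $\nu\to0$. Now (A.11) gives (A.8). □

*Proof of Theorem 4.3.* The upper bound in (a) is Theorem 4.2 with $m=1$, $\rho=1/2$ and $x=4$, since then $\tau\le6q/(1-r)$. The upper bound in (b) follows from (4.1) and (2.3). We prove a lower bound for each term of (1.3), taking $c_0$ sufficiently small.

*The sparsity term.* This is the usual argument for independent data. The Varshamov–Gilbert bound provides $N\ge2$ unit vectors $v\in\mathbb R^{d-1}$, each with at most $s-1$ nonzero entries, at mutual distances at least $c$, with $\log N\ge cs\log(ed/s)$. Take $A=0$ and $\Sigma=I_d+2\gamma uu^{\mathrm T}$, where $u=((1-a^2)^{1/2},av)$ and $a=C\epsilon$. The sines of the angles between these vectors exceed $2\epsilon$. Each model has divergence at most $2T\gamma^2a^2$ from the model with $u=e_1$. By (A.6),

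$$T\ge cs\log(ed/s)/(\gamma^2\epsilon^2).$$

*The term $q/\{(1-r)\gamma^2\epsilon^2\}$.* Put $\theta=32\gamma\epsilon$. We need two models with a pair of linear measurements whose covariances are arbitrarily close to $2I_2$ and $2I_2+\theta e_1e_1^{\mathrm T}$, and whose divergence is at most $C\theta^2\{1+T(1-r)/q\}$.

For $q\ge17$, Lemma A.5 with $n=\lfloor(q-1)/2\rfloor$ supplies them. For $1\le q\le16$ and $r\le1/2$, the sparsity term already suffices. For $1\le q\le16$ and $r>1/2$, define $r'>0$ by $1-r'^2=(1+\theta/2)(1-r^2)$. Take scalar autoregressions with coefficients $r'$ and $r$ and common noise variance $2(1-r'^2)$, each paired with independent white noise of variance two. Since $0\le r-r'\le\theta(1-r^2)$, their divergence is at most $C\theta^2\{1+T(1-r)\}$.

Multiply the pair of measurements by

$$\frac12\begin{pmatrix}1&1\\(1-2\gamma)^{1/2}&-(1-2\gamma)^{1/2}\end{pmatrix}.$$

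In both limiting covariance matrices, the diagonal entries have ratio $1-2\gamma$, so the relative eigengap is at least $2\gamma$. The first matrix is diagonal, and the angle $\alpha$ between the two leading eigenvectors satisfies

$$\tan(2\alpha)=\frac{\theta(1-2\gamma)^{1/2}}{\gamma(4+\theta)}.$$

Hence $\sin\alpha>3\epsilon$. Lemma A.4 with $N=2$ now gives two models in $\mathcal M(2,q,r,\gamma)$, since their transition matrices have rank at most $q$. By (A.6), $0.4\log2\le C\theta^2\{1+T(1-r)/q\}$. As $\theta$ is small, this is the desired bound.

*The logarithmic term.* For $q\le16$ the preceding terms suffice. Otherwise, apply Lemma A.5 with $n=\lfloor(q-1)/2\rfloor$ and $\theta=4\gamma$. We adjust $Q$ so that $e_j$ remains an exact eigenvector when $\nu>0$. For an $N\times N$ matrix $K$ with zero diagonal, consider the $N(N-1)$ equations

$$\big\{(I_N+K)Q\Gamma_j^\nu Q^{\mathrm T}(I_N+K)^{\mathrm T}\big\}_{ij}=0\qquad(i\ne j).$$

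They hold at $(K,\nu)=(0,0)$. Their derivative in $K$ there is $(2+\theta)K_{ij}+2K_{ji}$, which is invertible on each pair $(K_{ij},K_{ji})$. The implicit function theorem gives a solution $K$ that tends to zero with $\nu$.

For small $\nu$, the $j$-th matrix therefore has leading eigenvector $e_j$, with relative eigengap close to $\theta/(2+\theta)>\gamma$. Lemma A.4, applied with $(I_N+K)Q$, gives $N$ models in the class whose leading eigenvectors are distinct coordinate vectors. By (A.6) and (A.8),

$$0.4\log N\le C\gamma^2\{1+T(1-r)/n\}.$$

Hence $T\ge cq\log(1+q)/\{\gamma^2(1-r)\}$, which completes (a).

For (b), use the last family with $q=d$ and $\theta=8\epsilon$. We have $(1-\epsilon)(2+\theta)>2(1+\epsilon)$. So an estimator with loss at most $\epsilon$ identifies $j$ through the largest of its first $N$ diagonal entries, and (A.6) gives the lower bound. The models share one noise covariance, and the loss is invariant under invertible linear maps. We may therefore transform them to have $\Psi=I_d$. □

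### Proof of Corollary 4.5

Since $\Psi\succ0$, the covariance matrix of $\widetilde X_t$ is positive definite. Let $\widetilde Y_t$ be the whitened version of $\widetilde X_t$. Then $Y_t=Q\widetilde Y_t$ for a matrix $Q$ with orthonormal rows. By (2.2), the spectral density $F$ of $Y$ satisfies $\operatorname{tr}F\le\kappa(\widetilde A)$. Lemma A.1 gives the first claim.

The subsampled process $(\widetilde X_{pt})_t$ is a lag 1 model with transition matrix $\widetilde A^p$. Let $F_p$ be its whitened spectral density. The aliasing formula gives

$$QF_p(p\omega)Q^{\mathrm T}=\frac1p\sum_{j=0}^{p-1}F(\omega+2\pi j/p)\succeq F(\omega)/p.$$

By eigenvalue interlacing, $\operatorname{tr}\{F(\omega)-pMI\}_+\le p\operatorname{tr}\{F_p(p\omega)-MI\}_+$. Applying Lemma A.2 to $F_p$ shows that its first two conclusions hold for $F$, with $M$ and both bounds multiplied by $p$. The proof of Theorem 4.2 uses the dynamics only through these two conclusions, so the second claim follows. □

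## References

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64.

Cai, T. T., Ma, Z. and Wu, Y. (2013). Sparse PCA: optimal rates and adaptive estimation. *Ann. Statist.* 41.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Fujimori, K., Goto, Y., Liu, Y. and Taniguchi, M. (2021). Sparse principal component analysis for high-dimensional stationary time series. arXiv:2109.00299.

Han, F. and Li, Y. (2020). Moment bounds for large autocovariance matrices under dependence. *J. Theoret. Probab.* 33.

Jedra, Y. and Proutiere, A. (2020). Finite-time identification of stable linear systems: optimality of the least-squares estimator. arXiv:2003.07937.

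Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.* 127.

Naeem, M. A. and Pajic, M. (2023). Spectral statistics of the sample covariance matrix for high dimensional linear Gaussians. arXiv:2312.05794.

Ninness, B., Hjalmarsson, H. and Gustafsson, F. (1999). The fundamental role of general orthonormal bases in system identification. *IEEE Trans. Automat. Control* 44.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.* 164.

Simchowitz, M., Mania, H., Tu, S., Jordan, M. I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. *Conference on Learning Theory*.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

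Tu, S., Boczar, R., Packard, A. and Recht, B. (2017). Non-asymptotic analysis of robust control from coarse-grained identification. arXiv:1707.04791.

Vu, V. Q. and Lei, J. (2013). Minimax sparse principal subspace estimation in high dimensions. *Ann. Statist.* 41.

Wahlberg, B. (1991). System identification using Laguerre models. *IEEE Trans. Automat. Control* 36.

Wang, Z., Han, F. and Liu, H. (2013). Sparse principal component analysis for high dimensional vector autoregressive models. arXiv preprint.

Xiao, H. and Wu, W. B. (2012). Covariance matrix estimation for stationary time series. *Ann. Statist.* 40.

Xie, L.-L. and Ljung, L. (2004). Variance expressions for spectra estimated using auto-regressions. *J. Econometrics* 118.

Zhou, Y. and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
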